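\documentclass{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bt}{\bm{\theta}}
\DeclareMathOperator{\pr}{pr}

\title{Identifiability and Likelihood Theory for Projected Normals\\
on Curved Tori by Counting Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main inference result of Biswas and Persson for a
Gaussian vector projected onto a recursively curved torus
$\T^n\hookrightarrow\R^{n+1}$, where $n\ge2$ and the radii are known and satisfy
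the strong radius condition. Their result states that the isotropic model is
identifiable and that, for a true parameter interior to a compact parameter set,
the maximum likelihood estimator is strongly consistent, and asymptotically
normal if the Fisher information is positive definite. Our proof rests on one
observation: no quadric meets every normal fiber of the torus. This follows from
the fact that a quadratic in one variable with three zeros vanishes identically.
The same argument covers every positive definite covariance matrix and shows
that the assumption on the Fisher information always holds.
\end{abstract}

\section{INTRODUCTION}

A list of $n$ angles, such as the joint positions of a robot arm or the
dihedral angles of a protein, is a point on a torus. \citet{BP2026} model such
data by embedding the torus in $\R^{n+1}$ through repeated revolution and
projecting a Gaussian vector onto it along the normal fibers. Their main
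inference result concerns the isotropic family $\N_{n+1}(\mu,\sigma^2I)$ with
$n\ge2$ and has two parts. The projected law determines $(\mu,\sigma)$ (their
Theorem~4). On a compact parameter set with the true value in its interior, the
maximum likelihood estimator is strongly consistent, and it is asymptotically
normal provided the Fisher information is positive definite (their Theorem~5).
We prove both parts starting from the definition of the model.

\paragraph{RELATED WORK.}
Radial projection onto a circle or a sphere loses the scale of the Gaussian
\citep[see][]{WangGelfand2013,Figueras2024}, so identifiability depends on the
geometry of the fibers. For the curved torus, the only earlier proof we know is
that of \citet{BP2026}. The model, the normal-fiber coordinates and the
expression of the density as a fiber integral are due to them, and we derive
again the few facts about these that we need.

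A projected Gaussian is also an instance of incomplete data from an exponential
family \citep{Sundberg1974} and of coarse Gaussian data \citep{Fotakis2021}.
For known covariance, \citet{Kalavasis2026} characterize the convex partitions
from which the mean can be identified; here the covariance is unknown as well.
Our starting point is the familiar fact that two different normal densities on
the line cross at most twice. Counting such crossings is a classical technique
\citep[see][]{Karlin1968,LindsayRoeder1997}. The passage from identifiability
and regularity to the limit theorems follows \citet{Wald1949} and
\citet{Cramer1946}, and we claim no new idea in that step.

\paragraph{Gap and positioning.}
The original proof recovers the parameters in stages: two ratios $\mu_j/\sigma$
from sign probabilities, then $\sigma$ by inverting a noncentral chi
distribution function, and then the remaining means. Regularity of the
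likelihood is obtained with the help of an expansion of the density in truncated
Gaussian moments. Identifiability for general covariances and nonsingularity of
the information are left open. We compare two Gaussians directly and recover no
parameter. If their projections agree, their densities cross on every fiber, and
a count of zeros on two lines shows that the densities coincide. No Gaussian
integral is evaluated and no special function is used.

The paper makes three contributions. \textit{First}, it reduces identifiability
to a single elementary lemma on quadratic polynomials, which applies to all
positive definite covariances. \textit{Second}, it deduces from the same lemma
that the Fisher information is positive definite. \textit{Third}, it obtains all
the regularity needed for the likelihood theory from one application of
dominated convergence.

\section{RECURSIVELY CURVED TORUS}

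Let $\T^n=\R^n/(2\pi\mathbb Z)^n$, with points $\bt=(\theta_1,\ldots,\theta_n)$.
In all lemmas and theorems, $n\ge2$ and the radii $R_1,\ldots,R_n>0$ are fixed
and satisfy the strong radius condition
\begin{equation}
R_k>R_1+\cdots+R_{k-1},\quad k=2,\ldots,n.
\label{eq:radius}
\end{equation}
For $T\in\R$ and $\bt\in\T^n$, put $q_1=T$ and
$q_k=R_k+q_{k-1}\cos\theta_{k-1}$ for $k\geq2$, and
\begin{equation}
X(T,\bt)=(q_n\cos\theta_n,\ q_n\sin\theta_n,\ q_{n-1}\sin\theta_{n-1},\
\ldots,\ q_1\sin\theta_1).
\label{eq:X}
\end{equation}
The \textit{curved $n$-torus} is the image of $F_n=X(R_1,\cdot)$. Each $q_k$,
and therefore $X$, is affine in $T$. For $0<T\le R_1$, induction on $k$ using
\eqref{eq:radius} gives $0<q_k\le R_1+\cdots+R_k$.

\section{NORMAL-FIBER PROJECTED GAUSSIAN}

\subsection{Normal-fiber coordinates}
\label{sec:coordinates}

Let $\mathcal D=\{(T,\bt):q_1,\ldots,q_n>0\}$. On $\mathcal D$, the equation
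$X(T,\bt)=(x_0,\ldots,x_n)$ says that $(q_n,\theta_n)$ are the polar coordinates
of $(x_0,x_1)$ and that, for $k=n-1,\ldots,1$, the pair $(q_k,\theta_k)$ gives
the polar coordinates of $(q_{k+1}-R_{k+1},\,x_{n-k+1})$. Thus $X$ is composed
of translations and $n$ planar polar maps. It is injective on $\mathcal D$, its
absolute Jacobian there is $q_1\cdots q_n$, and $X(\mathcal D)$ contains every
$x$ with $x_1\cdots x_n\ne0$.

The projection is therefore defined almost everywhere by
$\pr(X(T,\bt))=F_n(\bt)$ for $(T,\bt)\in\mathcal D$. Since
$\{R_1\}\times\T^n\subset\mathcal D$, the map $F_n$ is injective, and we identify
$F_n(\bt)$ with $\bt$. The \textit{fiber} over $\bt$ is
\[
L_{\bt}=\{X(T,\bt):T\in I_{\bt}\},
\qquad I_{\bt}=\{T:(T,\bt)\in\mathcal D\}.
\]
As the $q_k$ are affine in $T$, the set $I_{\bt}$ is an open interval. It
contains $(0,R_1]$ and is contained in $(0,\infty)$.

\subsection{Projected Gaussian density}

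We treat two models at once. In the \textit{isotropic model},
$\vartheta=(\mu,\sigma)$ with $\sigma>0$ and $\Sigma=\sigma^2I$. In the
\textit{full model}, $\vartheta=(\mu,\Sigma)$ with $\Sigma\succ0$. In either
case $\mu\in\R^{n+1}$, and $\vartheta$ ranges over an open convex set
$\Omega\subset\R^d$, where $d=n+2$ or $d=(n+1)(n+4)/2$, respectively. Write
$f_\vartheta$ for the density of $Z\sim\N_{n+1}(\mu,\Sigma)$.

\begin{lemma}
\label{lem:density}
The angular density of $\pr(Z)$ is
\begin{equation}
p_\vartheta(\bt)=\int_0^\infty f_\vartheta(X(T,\bt))\,J(T,\bt)\dd T,
\qquad J=\prod_{k=1}^n\max(q_k,0).
\label{eq:density}
\end{equation}
It is strictly positive and may be differentiated in $\vartheta$ under the
integral any number of times. The density and all these derivatives are jointly
continuous on $\Omega\times\T^n$.
\end{lemma}

Completing the square in \eqref{eq:density} gives the formula in Theorem~3 of
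\citet{BP2026}, so the two likelihoods are the same. Taking positive parts in
$J$ removes the $\bt$-dependent endpoint of integration. See
Appendix~\ref{app:density} for the proof.

\subsection{Identifiability of a projected Gaussian}

The following lemma is the only geometric input beyond the coordinates.

\begin{lemma}
\label{lem:quadric}
A real polynomial on $\R^{n+1}$ of degree at most two that has a zero on every
fiber $L_{\bt}$ is the zero polynomial.
\end{lemma}

The idea is visible on the ordinary torus in $\R^3$, whose fibers issue from the
core circle of radius $R_2$. A line through the center in the plane of that
circle contains four fibers, so the polynomial vanishes on the line, and in
particular on the core circle. A fiber, the opposite fiber and their common
endpoint on the core circle then supply three collinear zeros. Hence the
polynomial vanishes along every fiber. Appendix~\ref{app:quadric} gives the
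proof for all $n\geq2$.

\begin{theorem}
\label{thm:ident}
The following hold in both the isotropic and the full model.
\begin{enumerate}
\item[(i)] If $Z$ and $Z'$ have parameters $\vartheta$ and $\vartheta'$, then
$\pr(Z)$ and $\pr(Z')$ have the same law if and only if $\vartheta=\vartheta'$.
\item[(ii)] For every $\vartheta\in\Omega$, the Fisher information
\[
\mathcal I(\vartheta)=\int_{\T^n}s_\vartheta s_\vartheta^\top\,p_\vartheta\dd\bt,
\qquad s_\vartheta=\nabla_\vartheta\log p_\vartheta,
\]
is positive definite.
\end{enumerate}
\end{theorem}

The isotropic case of (i) is Theorem~4 of \citet{BP2026}. Part (i) follows by
applying Lemma~\ref{lem:quadric} to the Gaussian log-likelihood ratio, and part
(ii) by applying it to the Gaussian score; see Appendix~\ref{app:ident}.

\section{STATISTICAL INFERENCE}

Let $\Theta_1,\Theta_2,\ldots$ be independent with density $p_{\vartheta_0}$,
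and let $\ell_N(\vartheta)=\sum_{i=1}^N\log p_\vartheta(\Theta_i)$. By
Lemma~\ref{lem:density}, $\ell_N$ attains its maximum on every nonempty compact
subset of $\Omega$. As usual, maximizers are understood to be chosen measurably.

\begin{theorem}
\label{thm:mle}
In either model, let $\Xi\subset\Omega$ be compact with
$\vartheta_0\in\operatorname{int}\Xi$, and let $\widehat\vartheta_N$ be any
maximizer of $\ell_N$ over $\Xi$. Then $\widehat\vartheta_N\to\vartheta_0$
almost surely, and
\[
\sqrt N\big(\widehat\vartheta_N-\vartheta_0\big)\ \xrightarrow{\ \mathrm d\ }\
\N_d\big(0,\mathcal I(\vartheta_0)^{-1}\big).
\]
\end{theorem}

The isotropic model with $\Xi=K_\mu\times[\underline\sigma,\overline\sigma]$,
where $K_\mu$ is compact and $\underline\sigma>0$, gives Theorem~5 of
\citet{BP2026}, now without an assumption on $\mathcal I(\vartheta_0)$. The
proof is in Appendix~\ref{app:mle}.

\section{DISCUSSION AND CONCLUSION}

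Identifiability and nonsingular information have a common cause: Gaussian
log-densities are quadratic, and no quadric meets all the fibers of the curved
torus. This also explains the restriction $n\ge2$. For $n=1$ the fibers are the
rays from the origin, every circle centered there meets them all, and the scale
is indeed lost.

Three limitations remain. The radii are known. The likelihood is maximized over
a compact set, as in the original theorem. Finally, the argument gives no
formulas for the parameters, whereas the original proof does give such formulas
in the isotropic case.

\begin{thebibliography}{99}

\bibitem[Biswas and Persson(2026)]{BP2026}
Biswas, S. and Persson, A. (2026).
Projected normal models on recursively curved tori.
arXiv:2610.08974.

\bibitem[Cram\'er(1946)]{Cramer1946}
Cram\'er, H. (1946).
\textit{Mathematical Methods of Statistics}.
Princeton University Press.

\bibitem[Figueras et~al.(2024)]{Figueras2024}
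Figueras, J.-L., Persson, A., and Viitasaari, L. (2024).
On parameter estimation for $N(\mu,\sigma^2I_3)$ based on projected data into
$\mathbb S^2$.
arXiv:2410.22384.

\bibitem[Fotakis et~al.(2021)]{Fotakis2021}
Fotakis, D., Kalavasis, A., Kontonis, V., and Tzamos, C. (2021).
Efficient algorithms for learning from coarse labels.
arXiv:2108.09805.

\bibitem[Kalavasis et~al.(2026)]{Kalavasis2026}
Kalavasis, A., Mehrotra, A., Zampetakis, M., Zhou, F., and Zhu, Z. (2026).
Mean estimation from coarse data: Characterizations and efficient algorithms.
arXiv:2602.23341.

\bibitem[Karlin(1968)]{Karlin1968}
Karlin, S. (1968).
\textit{Total Positivity}, Volume I.
Stanford University Press.

\bibitem[Lindsay and Roeder(1997)]{LindsayRoeder1997}
Lindsay, B. and Roeder, K. (1997).
Moment-based oscillation properties of mixture models.
\textit{The Annals of Statistics}, 25(1):378--386.

\bibitem[Sundberg(1974)]{Sundberg1974}
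Sundberg, R. (1974).
Maximum likelihood theory for incomplete data from an exponential family.
\textit{Scandinavian Journal of Statistics}, 1(2):49--58.

\bibitem[Wald(1949)]{Wald1949}
Wald, A. (1949).
Note on the consistency of the maximum likelihood estimate.
\textit{The Annals of Mathematical Statistics}, 20(4):595--601.

\bibitem[Wang and Gelfand(2013)]{WangGelfand2013}
Wang, F. and Gelfand, A.~E. (2013).
Directional data analysis under the general projected normal distribution.
\textit{Statistical Methodology}, 10(1):113--127.

\end{thebibliography}

\appendix

\section{Theory and proofs}

\subsection{Proof of Lemma~\ref{lem:density}}
\label{app:density}

\begin{proof}
The function $J$ is continuous, equals the absolute Jacobian of $X$ on
$\mathcal D$, and vanishes elsewhere. The change of variables of
Section~\ref{sec:coordinates} therefore gives \eqref{eq:density}, and
$p_\vartheta>0$ because $J>0$ for $0<T\le R_1$.

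Write $X(T,\bt)=X(0,\bt)+T\nu(\bt)$. The continuous vector $\nu$ never vanishes,
since $X$ is injective on $\mathcal D$. By compactness of $\T^n$, the norm
$\|X(T,\bt)\|$ grows at least linearly in $T$, uniformly in $\bt$. Each
$\vartheta$-derivative of $f_\vartheta(x)$ is $f_\vartheta(x)$ times a
polynomial in $x$ with coefficients continuous in $\vartheta$, and
$J\le(T+\sum_kR_k)^n$. Hence the integrand in \eqref{eq:density} and each of its
$\vartheta$-derivatives admit a bound $Ce^{-cT^2}$ with $c>0$, uniformly for
$\bt\in\T^n$ and $\vartheta$ in a compact subset of $\Omega$. Dominated
convergence gives the remaining claims.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quadric}}
\label{app:quadric}

\begin{proof}
Let $h$ be the polynomial. Fix $\theta_3,\ldots,\theta_n$ and label fibers by
$(\theta_1,\theta_2)$. Every $q_k$ with $k\ge3$ is then an affine function of
$q_2\cos\theta_2$, so \eqref{eq:X} reads
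\[
X(T,\bt)=A(q_2\cos\theta_2,\ q_2\sin\theta_2,\ T\sin\theta_1),
\qquad q_2=R_2+T\cos\theta_1,
\]
for a fixed affine map $A:\R^3\to\R^{n+1}$, which is the identity if $n=2$. Fix
an angle $\alpha$ and set
\[
g(u,w)=h\big(A(u\cos\alpha,\ u\sin\alpha,\ w)\big),
\]
a polynomial of degree at most two.

Recall that $T>0$ and $q_2>0$ on every fiber. The zeros of $h$ on the fibers
$(0,\alpha+\pi)$, $(\pi,\alpha)$ and $(0,\alpha)$ therefore give zeros of
$u\mapsto g(u,0)$ in $(-\infty,-R_2)$, $(0,R_2)$ and $(R_2,\infty)$,
respectively. Having three zeros, this polynomial vanishes identically. In
particular, $g(R_2,0)=0$.

For any angle $\beta$, consider now
\[
t\longmapsto g(R_2+t\cos\beta,\ t\sin\beta)
=h\big(X(t,(\beta,\alpha,\theta_3,\ldots,\theta_n))\big).
\]
It vanishes at $t=0$. The fiber $(\beta,\alpha)$ gives a positive zero and the
fiber $(\beta+\pi,\alpha)$ gives a negative zero, so it too vanishes
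identically. All angles were arbitrary. Thus $h$ vanishes on the dense set
$X(\mathcal D)$, and $h=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}
\label{app:ident}

\begin{proof}
(i) Equal parameters give equal laws. Conversely, if the laws are equal, then the
continuous densities $p_\vartheta$ and $p_{\vartheta'}$ agree everywhere, so
\[
\int_{I_{\bt}}(f_\vartheta-f_{\vartheta'})(X(T,\bt))\,J(T,\bt)\dd T=0
\quad\text{for every }\bt.
\]
A continuous function with integral zero over an interval has a zero there, and
$J>0$ on $I_{\bt}$. Hence $\log f_\vartheta-\log f_{\vartheta'}$, a polynomial
of degree at most two, has a zero on every fiber. Lemma~\ref{lem:quadric} gives
$f_\vartheta=f_{\vartheta'}$, that is, $\vartheta=\vartheta'$.

(ii) Suppose that $v^\top\mathcal I(\vartheta)v=0$. By continuity, the
directional derivative $\partial_vp_\vartheta(\bt)$ is zero for every $\bt$.
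With $\dot\mu=\partial_v\mu$ and $\dot\Sigma=\partial_v\Sigma$, we have
$\partial_vf_\vartheta=hf_\vartheta$, where
\[
h(x)=\tfrac12(x-\mu)^\top\Sigma^{-1}\dot\Sigma\,\Sigma^{-1}(x-\mu)
+\dot\mu^\top\Sigma^{-1}(x-\mu)
-\tfrac12\operatorname{tr}(\Sigma^{-1}\dot\Sigma).
\]
Differentiating \eqref{eq:density} gives
$\int_{I_{\bt}}(hf_\vartheta)(X(T,\bt))\,J(T,\bt)\dd T=0$, so $h$ has a zero on
every fiber. By Lemma~\ref{lem:quadric}, $h=0$, whence $\dot\Sigma=0$ and
$\dot\mu=0$. This means $v=0$; in the isotropic model, note that
$\dot\Sigma=2\sigma(\partial_v\sigma)I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mle}}
\label{app:mle}

\begin{proof}
Put $M_N=\ell_N/N$ and $M(\vartheta)=\E\log p_\vartheta(\Theta_1)$, and let
$K\subset\Omega$ be the convex hull of $\Xi$, which is compact. By
Lemma~\ref{lem:density}, $\log p_\vartheta(\bt)$ and its $\vartheta$-derivatives
up to order three are bounded on $K\times\T^n$. So $M$ may be differentiated
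under the expectation, and $M$, $\nabla^2M$ and all $M_N$, $\nabla^2M_N$ have a
common Lipschitz constant on $K$. By the strong law of large numbers, almost
surely $M_N\to M$ and $\nabla^2M_N\to\nabla^2M$ on a countable dense subset of
$K$. The common Lipschitz constant makes both limits uniform on $K$. We work on
this almost sure event.

Let $\vartheta_*\in\Xi$ be a limit point of $(\widehat\vartheta_N)$ and set
$r=p_{\vartheta_*}/p_{\vartheta_0}$. Passing to the limit in
$M_N(\widehat\vartheta_N)\ge M_N(\vartheta_0)$ gives
\[
0\ge M(\vartheta_0)-M(\vartheta_*)
=\int_{\T^n}(r-1-\log r)\,p_{\vartheta_0}\dd\bt.
\]
The integrand is positive unless $r=1$. Hence $p_{\vartheta_*}=p_{\vartheta_0}$,
and $\vartheta_*=\vartheta_0$ by Theorem~\ref{thm:ident}(i). Since $\Xi$ is
compact, $\widehat\vartheta_N\to\vartheta_0$.

Differentiating $\int p_\vartheta\dd\bt=1$ once and twice gives
$\E s_{\vartheta_0}(\Theta_1)=0$ and
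$\nabla^2M(\vartheta_0)=-\mathcal I(\vartheta_0)$. For all large $N$, the
maximizer is interior to $\Xi$, so $\nabla M_N(\widehat\vartheta_N)=0$ and
\[
\frac1{\sqrt N}\sum_{i=1}^Ns_{\vartheta_0}(\Theta_i)
=H_N\sqrt N\big(\widehat\vartheta_N-\vartheta_0\big),
\qquad
H_N=-\int_0^1\nabla^2M_N\big(\vartheta_0+t(\widehat\vartheta_N-\vartheta_0)\big)\dd t.
\]
Consistency and uniform convergence give $H_N\to\mathcal I(\vartheta_0)$ almost
surely, and this limit is invertible by Theorem~\ref{thm:ident}(ii). By the
central limit theorem, the left-hand side converges in law to
$\N_d(0,\mathcal I(\vartheta_0))$. Slutsky's theorem completes the proof.
\end{proof}

\end{document}
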